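# A Decentralized Newton Method with an Objective-Independent Linear Rate and a Nearly Optimal Transient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Qu, Wu, Wang and Lu showed that their decentralized approximate Newton method converges linearly under local assumptions on the objectives. Its limit is inexact, and its rate deteriorates with the condition number. Under weaker local assumptions, we give a decentralized Newton method that converges to the exact optimum at a linear rate determined by the network alone. On a time-varying directed network with mixing time $\tau$, it reaches accuracy $\epsilon$ in $O(\tau\kappa^{2/7}2^{O(\log^*\kappa)}+\tau\log(1/\epsilon))$ rounds, plus one logarithmic start-up term. Here $\kappa$ measures the variation of the Hessians, not their condition number. Messages contain matrices, but for convex local objectives vectors suffice after the transient. We also prove that every zero-respecting second-order method needs $\Omega(\tau\kappa^{2/7})$ rounds in the worst case.

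**Index Terms.** Distributed optimization, second-order methods, time-varying networks, communication complexity.

## I. Introduction

Estimation and learning over a network often require the nodes to minimize a sum of private functions while talking only to their neighbors. If these functions have curvature between $\theta$ and $\Theta$, optimal first-order methods need a number of rounds proportional to $\sqrt{\Theta/\theta}\log(1/\epsilon)$ [2], [3]. Second-order methods aim to remove this dependence on $\Theta/\theta$. They fall into two groups, according to what is transmitted.

Methods of the first group transmit vectors. The Decentralized Approximate Newton (DEAN) method of Wei et al. [1] is notable for requiring only local strong convexity and local smoothness. By [1, Theorem 3], it converges linearly to a point whose error is bounded by a multiple of the step-size. Newton tracking [4] and Network-GIANT [5] converge exactly under global assumptions, and the methods of [6], [7] are faster when the local Hessians are similar. All of these rates depend on the objectives. For span-type methods in high dimension, such dependence is unavoidable [8].

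Methods of the second group also transmit Hessians. They include Newton–Raphson consensus [9] and its version for lossy networks [10]. Liu et al. [11] obtain a local rate free of the condition number, after a global phase that depends on it. More recently, Hu et al. [12] analyzed a gradient-regularized Newton method. Agafonov et al. [13] decentralized the cubic Newton method and its accelerated version [14], whose complexity exponent is $1/3$, by running a consensus procedure in each iteration. In the centralized setting the optimal exponent is $2/7$ [15]–[18].

In this paper we develop a Tracked Approximate Newton method, called TRAN, which improves [1, Theorem 3] in four ways.

1. The limit is the exact optimum, and the linear rate depends only on the network. Asymptotically, the method is as fast as the underlying averaging protocol.
2. The objectives affect only an additive transient. Its leading term has exponent $2/7$ and is optimal up to a factor $2^{O(\log^*\kappa)}$.
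3. The local objectives need not be convex or have minimizers, and the coercivity assumption of [1] is dropped.
4. The network may be directed and time-varying.

Several ingredients come from earlier work. Tracking quadratic models is the idea of Newton–Raphson consensus [9], which was combined with push-sum [19] in [10]. Accelerated proximal iterations are due to Güler [20]. Prescribing the proximal parameter and amortizing the inner work is due to Kovalev and Gasnikov [17], and restarts are used as in [16].

Simply adding a consensus procedure to an optimal centralized method would multiply its complexity by a logarithm. We avoid this by showing that the tracking error is controlled by the distance to recent query points, and by organizing the acceleration recursively so that long moves are rare.

Section II states the problem and Section III the method. Section IV contains the results, Section V an example, and Section VI concluding remarks. The appendix contains the proofs.

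### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathcal B(z,r)$ for a closed ball, and $P_C$ for the projection onto $C$. For $B\succ0$, let $\|x\|_B^2=x^TBx$. The number of times $\log_2$ must be applied to $x$ to obtain a value at most $1$ is $\log^*x$. Polynomials that differ by a constant are identified.

## II. Problem Formulation

### A. Preliminaries

Let $h$ be continuous and convex on a nonempty compact convex set $C$, and let $\lambda>0$. The Moreau envelope of $h$ is
$$h_\lambda(y)=\min_{z\in C}\ h(z)+\tfrac\lambda2\|z-y\|^2 .$$
Denote the minimizer by $\operatorname{prox}(y)$. The envelope is convex on $\mathbb R^n$ and has the same minimum value and minimizers as $h$ on $C$. Its gradient is $\lambda(y-\operatorname{prox}(y))$, which is $\lambda$-Lipschitz [21].

### B. Optimization on Networked Systems

Nodes $1,\dots,N$ seek a minimizer of
$$f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad x\in\mathbb R^n,$$
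where only node $i$ can evaluate $f_i$ and its derivatives. The nodes know a compact convex set $X$ of diameter at most $D$ that contains a minimizer $x^*$. All conditions are imposed on $X$ only.

**Assumption 1.** Each $f_i$ is twice continuously differentiable near $X$, and $\nabla^2f_i$ is $L_i$-Lipschitz on $X$, with $\frac1N\sum_iL_i\le L$. Moreover, $\nabla^2f\succeq0$ on $X$, and for some $\mu>0$,
$$\nabla^2f(x^*)\succeq\mu I,\qquad f(x)-f(x^*)\ge\tfrac\mu2\|x-x^*\|^2\quad\forall x\in X.\tag{1}$$

Set $\kappa=LD/\mu$. By enlarging $L$ we may assume $\kappa\ge1$. Let $G$ and $\Theta$ be upper bounds on $X$ for $\frac1N\sum_i\|\nabla f_i\|$ and $\frac1N\sum_i\|\nabla^2f_i\|$, respectively. Both are finite by compactness.

**Remark 1.** In [1], every $f_i$ is locally strongly convex, has a minimizer, and has a locally Lipschitz Hessian. Assumption 1 then holds on every ball containing $x^*$. Given a bound on $N$, the nodes can find such a ball by max-consensus, because $x^*$ lies in the compact set
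$$\{x:\ f_i(x)-\min f_i\le N\max_j(f_j(0)-\min f_j)\}.$$

In round $k$ the nodes use a nonnegative matrix $W^k$ whose columns sum to one. For $i\ne j$, $W^k_{ij}>0$ only if $j$ can transmit to $i$ in that round. Define
$$\Phi(k,s)=W^{k-1}\cdots W^s,\qquad \varphi^k=\Phi(k,0)\mathbf 1,\qquad \varepsilon_{ij}(k,s)=\frac{N\Phi_{ij}(k,s)}{\varphi_i^k}-1,$$
with $\varphi^0=\mathbf 1$.

**Assumption 2.** The vectors $\varphi^k$ are positive, and there is an integer $\tau\ge1$ such that $|\varepsilon_{ij}(k+\tau,k)|\le1/16$ for all $i,j,k$.

This holds for the usual push-sum weights on every uniformly strongly connected sequence of directed graphs [22].

**Remark 2.** Consider a fixed connected undirected graph, as in [1], with Laplacian $L_{\mathcal G}$ and $\chi=\lambda_{\max}(L_{\mathcal G})/\lambda_2(L_{\mathcal G})$. The choice $W=I-L_{\mathcal G}/\lambda_{\max}(L_{\mathcal G})$ gives $\tau=\lceil\chi\ln(16N)\rceil$. Our proofs use only products over whole blocks of $\tau$ rounds. Each block may therefore be replaced by a Chebyshev polynomial in $L_{\mathcal G}$, as in [2], which gives $\tau=\lceil\frac12\sqrt\chi\ln(32N)\rceil$.

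The constants $D,L,\mu,G,\Theta,\tau$ are parameters of the method.

## III. Tracked Approximate Newton Method

DEAN conserves the sum of the local gradients up to Taylor remainders. These remainders accumulate and cause its bias. In TRAN, each node withdraws its previous Taylor polynomial when it contributes a new one, so old remainders fade.

Node $i$ stores $\varphi_i^k$ and a quadratic polynomial $R_i$, initially zero. In every round both are mixed with the weights $W^k$. Time is divided into *queries* $t=0,1,\dots$ of $2\tau$ rounds each. A query at a common point $z_t\in X$ proceeds as follows.

1. Node $i$ forms the second-order Taylor polynomial $T_i^t$ of $f_i$ at $z_t$. It adds $T_i^t-T_i^{t-1}$ to $R_i$, where $T_i^{-1}=0$.
2. After $\tau$ rounds, node $i$ records the candidate $R_i/\varphi_i$.
3. During the next $\tau$ rounds, mixing continues. In parallel, each node keeps and forwards the candidate with the lexicographically largest coefficient list that it has seen in this query.

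All entries of $\Phi(k+\tau,k)$ are positive, so step 3 leaves every node with the same polynomial $Q_t$. A message contains at most $n^2+3n+1$ numbers, regardless of $N$.

All remaining computations are local and identical at all nodes. They act on *tasks* $(\psi,C,d,\sigma)$. Such a task asks for the minimizer of $f+\psi$ on $C$, where $\psi$ is a known convex quadratic, $d$ bounds the diameter of $C$, and $\sigma$ is a curvature bound. The *ratio* of the task is $r=Ld/\sigma$. Let $\ell(x)=1+\max\{0,\ln x\}$.

**Algorithm 1 (TRAN).**

1. Set $D_\infty=\max\{D,\Theta/L,\sqrt{G/L}\}$ and $t_0=\lceil\log_2(D_\infty/D)\rceil$. Query $P_X(0)$ a total of $t_0+1$ times.
2. Starting from the task $(0,X,D,\mu)$, call Halve repeatedly, each time on the task returned by the previous call.

The estimate $x_i^k$ after $k$ rounds is the last point returned in step 2, or $P_X(0)$ if there is none yet.

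**Procedure Halve$(\psi,C,d,\sigma)$.**

1. If $r\le1/16$, let $z$ minimize $Q+\psi$ on $C$, where $Q$ is the latest polynomial.
2. If $r>1/16$, set
$$K=\max\Big\{64,\Big\lceil\frac{r^{2/7}}{\ell(r)}\Big\rceil\Big\},\quad J=\lceil2\log_2K\rceil,\quad\lambda=\frac{\sigma K^2}{1024},\quad u_0=v_0=P_C(0).$$
For $m=1,\dots,K$, compute
$$y_m=\frac{(m-1)u_{m-1}+2v_{m-1}}{m+1},\quad u_m=\mathrm{Prox}(y_m),\quad v_m=P_C\Big(v_{m-1}-\frac m8(y_m-u_m)\Big).$$
Then let $z=P_C(u_K)$.
3. Query $z$. Return $z$ and the task $(\psi,\ C\cap\mathcal B(z,d/4),\ d/2,\ \sigma)$.

**Procedure Prox$(y)$**, with the parameters of the calling Halve. Let $\bar y=P_C(y)$. Run the following trial for $\nu=0,1,\dots$ until a point is returned.

1. Set $d_\nu=\min\{d,2^\nu dK^{-3/2}\}$. Let $C_\nu=C\cap\mathcal B(\bar y,d_\nu/2)$ if $d_\nu<d$, and $C_\nu=C$ otherwise.
2. Query $\bar y$ a total of $J$ times.
3. Call Halve $J$ times in succession, starting from $(\psi+\frac\lambda2\|\cdot-y\|^2,C_\nu,d_\nu,\lambda)$. Let $u$ be the last point returned.
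4. If $d_\nu=d$ or $\|u-\bar y\|\le d_\nu/4$, return $u$.

Once the ratio of the top-level task is at most $1/16$, TRAN performs one constrained Newton step per query.

## IV. Convergence Analysis

The accuracy of $Q_t$ at a point $x$ is governed by
$$M_t(x)=\max\Big\{2^{-t}D_\infty,\ \max_{0\le s\le t}2^{s-t}\|z_s-x\|\Big\}.$$
This quantity satisfies
$$M_{t+1}(x)=\max\{M_t(x)/2,\ \|z_{t+1}-x\|\}.\tag{2}$$

**Lemma 1 (Accuracy of the tracked model).** Under Assumptions 1 and 2, for any query points in $X$ and any $x\in X$,
$$\|\nabla Q_t(x)-\nabla f(x)\|\le LM_t(x)^2,\qquad\|\nabla^2Q_t-\nabla^2f(x)\|\le2LM_t(x).$$

*Proof.* See Appendix A.

Call a task $(\psi,C,d,\sigma)$ *admissible* after query $t$ if the following hold.

- $C\subseteq X$ is nonempty, compact and convex, with diameter at most $d$.
- $h=f+\psi$ has a minimizer $p$ on $C$ with $\nabla^2h(p)\succeq\sigma I$ and $h(x)-h(p)\ge\frac\sigma2\|x-p\|^2$ on $C$.
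- $M_t\le d$ on $C$.

**Lemma 2 (Halving).** Under Assumptions 1 and 2, Halve terminates on every admissible task and queries only points of $C$. It returns $z\in C$ with $\|z-p\|\le d/4$, together with an admissible task that has the same minimizer $p$. If $r>1/16$, trial $\nu$ is run in at most $37K2^{-2\nu/3}$ of its $K$ calls of Prox.

*Proof.* See Appendix B.

**Lemma 3 (Cost of the recursion).** Under Assumptions 1 and 2, there is an absolute constant $c_0$ with the following property. Starting from an admissible task of ratio $r\ge1$, successive calls of Halve reduce the ratio to at most $1/16$ within $c_0^{1+\log^*r}r^{2/7}$ queries.

*Proof.* See Appendix C.

These lemmas yield the main result.

**Theorem 1 (Exact convergence at an objective-independent rate).** Under Assumptions 1 and 2, TRAN satisfies
$$\|x_i^k-x^*\|\le D\,2^{-(k-k_0)/(2\tau)}\qquad\forall i,\ \forall k\ge0,\tag{3}$$
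where, for an absolute constant $c$,
$$k_0=c\,\tau\left[\kappa^{2/7}c^{\log^*\kappa}+\log\Big(2+\frac\Theta\mu+\frac G{\mu D}\Big)\right].\tag{4}$$
If in addition $|\varepsilon_{ij}(k,s)|\le\Gamma\rho^{k-s}$ for all $i,j$ and $k>s$, with $\Gamma>0$ and $\rho\in(0,1)$, then $\|x_i^k-x^*\|=O(\rho^k)$ as $k\to\infty$.

*Proof.* See Appendix D.

Thus accuracy $\epsilon$ is reached in $k_0+2\tau\log_2(D/\epsilon)$ rounds. The condition number $\Theta/\mu$ appears only once, inside an additive logarithm.

When the local objectives are convex, as in [1], matrices are needed only during the transient.

**Theorem 2 (Vector messages after the transient).** Suppose Assumptions 1 and 2 hold and $\nabla^2f_i\succeq0$ on $X$ for every $i$. A variant of TRAN satisfies (3) and (4), with a larger absolute constant $c$. After round $k_0$, it evaluates no Hessians and sends at most $2n+1$ numbers per message.

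*Proof.* See Appendix E.

On a fixed graph a long message can be split over several rounds. Hence, in the communication model of [1], with one $n$-vector per link and round, accuracy $\epsilon$ takes $O(nk_0+\sqrt\chi\log N\log(D/\epsilon))$ rounds. The coefficient of $\log(1/\epsilon)$ depends on neither the objectives nor the dimension.

We next show that the transient cannot be shortened much. Adapting [23], call a method *zero-respecting* if it obeys the following rules.

- Each node has a set of known coordinates, initially empty. Its outputs and evaluation points are supported on this set.
- A node may evaluate $\nabla f_i$ and $\nabla^2f_i$ arbitrarily often between rounds. A coordinate becomes known if it indexes a nonzero gradient entry or a nonzero off-diagonal Hessian entry.
- In each round, a node learns the coordinates known to the nodes it hears from.

Message size is unrestricted. TRAN is zero-respecting when $X$ is a ball centered at $0$. Indeed, all polynomials and sets that a node uses are invariant under a sign change of any unknown coordinate.

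**Theorem 3 (Lower bound).** Let $N\ge2$ and let $n$ be a positive multiple of $10$. Consider either of the following networks:

- any fixed connected undirected graph, with $\Delta$ its diameter;
- the network whose graph is complete, with $W^k=\mathbf 1\mathbf 1^T/N$, when $\tau$ divides $k+1$, and empty otherwise, with $\Delta=\tau$.

There are strongly convex $f_i$ satisfying Assumption 1 on a ball centered at $0$, with $\kappa=24\sqrt2\,n^{7/2}$, such that every zero-respecting method has
$$\|x_i^k-x^*\|\ge D/18\qquad\text{for all } i \text{ and all } k<\Delta\kappa^{2/7}/28.$$

*Proof.* See Appendix F.

The second network satisfies Assumption 2. So the leading term of (4) is optimal in this class up to the factor $c^{\log^*\kappa}$. The same is true on fixed bounded-degree expanders, where $\tau=O(\log N)=O(\Delta)$.

### A. Comparison with Existing Linearly Convergent Methods

The factor $q$ in [1, Theorem 3] satisfies $1-q\le\alpha\lambda_2(L_{\mathcal G})/\Theta<2\theta/(\Theta\chi)$, where $\alpha$ is the smallest step-size. For non-quadratic objectives, the error bound of that theorem is below $\epsilon$ only if $\alpha=O(\epsilon)$. Table I compares the resulting guarantee with later ones.

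**Table I.** Rounds to reach accuracy $\epsilon$, with network factors omitted. Here $\delta$ bounds the differences between local Hessians.

| Method | Assumptions | Messages | Rounds |
|---|---|---|---|
| DEAN [1] | local | vectors | $\epsilon^{-1}\log\frac1\epsilon$, times objective-dependent constants |
| Newton tracking [4] | global | vectors | $(\Theta/\theta)^2\log\frac1\epsilon$ |
| Optimal first-order [2], [3] | global | vectors | $\sqrt{\Theta/\theta}\log\frac1\epsilon$ |
| Similarity-based [6], [7] | global | vectors | $\sqrt{\delta/\mu}\log\frac1\epsilon$, times logarithms |
| Accelerated cubic Newton [13] | global | matrices | exponent $1/3$ in $\kappa$, times a consensus overhead |
| TRAN | local | matrices, then vectors if the $f_i$ are convex | $\kappa^{2/7}2^{O(\log^*\kappa)}+\log\frac1\epsilon$, plus the start-up term |

If exact network-wide sums are available, a centralized method can be simulated and superlinear convergence is possible. This is the case with a spanning tree on a fixed graph, or when every node's data are relayed to all others, as in [24]. TRAN uses neither mechanism, and we do not claim that its $\log(1/\epsilon)$ term is optimal among such protocols.

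## V. Analytical Example

Consider the logistic regression problem of [1], with $f_i(x)=\sum_j\ln(1+\exp(-v_{ij}u_{ij}^Tx))$ and $v_{ij}=\pm1$. Suppose $f$ has a minimizer with $\nabla^2f(x^*)\succeq\mu_*I$ for some $\mu_*>0$. The data of a single node may be separable. Then $f_i$ has no minimizer and DEAN cannot be initialized, but Theorem 1 still applies.

The third derivative of the scalar logistic loss is at most $1/10$ in absolute value. We may therefore take
$$L=\max\Big\{\frac{\mu_*}D,\ \frac1{10N}\sum_{i,j}\|u_{ij}\|^3\Big\}.$$

The smallest curvature on $X$ can be exponentially small in $D$, but (1) holds with a much larger constant. Let $x\in X$, $a=\|x-x^*\|>0$ and $b=\min\{a,\mu_*/L\}$. Convexity and Taylor's formula along the segment from $x^*$ to $x$ give
$$f(x)-f(x^*)\ge\frac ab\Big(\frac{\mu_*b^2}2-\frac{Lb^3}6\Big)\ge\frac{\mu_*ab}3\ge\frac{\mu_*^2}{3LD}a^2 .$$
Thus (1) holds with $\mu=2\mu_*^2/(3LD)$, and $\kappa^{2/7}=O((LD/\mu_*)^{4/7})$. A lower bound on the curvature is needed only at the optimum.

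## VI. Conclusion

Under local assumptions, a decentralized Newton method can converge to the exact optimum at the rate of averaging, after a transient that is optimal for zero-respecting methods up to a factor $2^{O(\log^*\kappa)}$ and a start-up term. Whether this factor can be removed remains open. The contribution is theoretical: the constants have not been optimized, and the method uses known bounds on the problem parameters.

## Appendix

### A. Proof of Lemma 1

Let $E(k,s)=\Phi(k,s)-\varphi^k\mathbf 1^T/N$, so that $E_{ij}(k,s)=\varepsilon_{ij}(k,s)\varphi_i^k/N$. We have $\Phi(k,l)\varphi^l=\varphi^k$, $\mathbf 1^T\Phi(l,s)=\mathbf 1^T$ and $\mathbf 1^T\varphi^l=N$. Hence $E(k,s)=E(k,l)E(l,s)$ for $k>l>s$, that is,
$$\varepsilon_{ij}(k,s)=\sum_a\frac{\varphi^l_a}N\,\varepsilon_{ia}(k,l)\,\varepsilon_{aj}(l,s).$$
By induction, $|\varepsilon_{ij}(s+m\tau,s)|\le16^{-m}$.

Let $i$ be the node whose candidate becomes $Q_t$. Put $\varepsilon_j^s=\varepsilon_{ij}((2t+1)\tau,2s\tau)$ for $s\le t$, and $\varepsilon_j^{t+1}=0$. Then $|\varepsilon_j^s|\le16^{-2(t-s)-1}$ for $s\le t$. With $\gamma_j^s=\varepsilon_j^s-\varepsilon_j^{s+1}$, summation by parts gives
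$$Q_t=\frac1N\sum_j\sum_{s=0}^t(1+\varepsilon_j^s)(T_j^s-T_j^{s-1})=\frac1N\sum_j\Big[T_j^t+\sum_{s=0}^t\gamma_j^sT_j^s\Big].\tag{5}$$
Since $\sum_s\gamma_j^s=\varepsilon_j^0$,
$$Q_t-f=\frac1N\sum_j\Big[(T_j^t-f_j)+\sum_{s=0}^t\gamma_j^s(T_j^s-f_j)+\varepsilon_j^0f_j\Big].\tag{6}$$
Here $|\gamma_j^s|\le\beta_{t-s}$, where $\beta_0=\frac1{16}$ and $\beta_m=\frac{257}{16}256^{-m}$ for $m\ge1$. Summing geometric series,
$$\sum_{m\ge0}2^m\beta_m\le\tfrac15,\qquad\sum_{m\ge0}4^m\beta_m\le\tfrac13.\tag{7}$$

Write $M=M_t(x)$, so that $\|z_s-x\|\le2^{t-s}M$. At $x$, the gradient of $T_j^s-f_j$ has norm at most $\frac{L_j}24^{t-s}M^2$, and its Hessian has norm at most $L_j2^{t-s}M$. Also $G\le LD_\infty^2\le4^tLM^2$ and $\Theta\le LD_\infty\le2^tLM$.

By (6) and (7), the gradient error is at most $(\frac12+\frac16+\frac1{16})LM^2$, and the Hessian error is at most $(1+\frac15+\frac1{16})LM$. ∎

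### B. Proof of Lemma 2

Suppose steps 1 and 2 query only points of $C$ and produce $z\in C$ with $\|z-p\|\le d/4$. By (2), the bound $M_t\le d$ on $C$ persists throughout. The final query then gives $M_t\le d/2$ on $C\cap\mathcal B(z,d/4)$. This set contains $p$, so the returned task is admissible. It remains to verify the supposition and to count trials.

*Case $r\le1/16$.* By Lemma 1, the quadratic $Q+\psi$ has Hessian at least $(\sigma-2Ld)I\succeq\frac78\sigma I$. Adding the optimality conditions of $z$ and $p$ on $C$ gives
$$\tfrac78\sigma\|z-p\|\le\|\nabla Q(p)-\nabla f(p)\|.\tag{8}$$
The right-hand side is at most $Ld^2$, so $\|z-p\|\le d/14$.

*Case $r>1/16$.* Since $K\ge64$, we have $\lambda\ge4\sigma$. The task created in trial $\nu$ has ratio
$$r_\nu=\frac{Ld_\nu}\lambda\le\min\big\{r/4,\ 2^{10+\nu}rK^{-7/2}\big\}.\tag{9}$$
We may therefore use induction on $\lceil\log_2(16r)\rceil$ and assume the lemma for all inner calls.

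We first analyze Prox. The objective of trial $\nu$ has Hessian at least $\lambda I$ on $C_\nu$. After the $J$ queries at $\bar y$, (2) gives $M_t\le\max\{d/K^2,d_\nu\}=d_\nu$ on $C_\nu$. So the trial's task is admissible, and all its queries lie in $C$. If $p_\nu$ denotes its minimizer, the $J$ halvings give
$$\|u-p_\nu\|\le\xi:=d/K^2\le d_\nu/8 .$$

Let $\operatorname{prox}$ refer to $h$, $C$ and $\lambda$. If the trial returns, then either $C_\nu=C$, or $\|p_\nu-\bar y\|\le3d_\nu/8$ and the added ball constraint is inactive. In both cases $p_\nu=\operatorname{prox}(y)$. Some trial returns, because $d_\nu=d$ eventually. Hence
$$\|\mathrm{Prox}(y)-\operatorname{prox}(y)\|\le\xi.\tag{10}$$

Conversely, suppose $\|y-\operatorname{prox}(y)\|\le d_\nu/8$. Then $\|\bar y-\operatorname{prox}(y)\|\le d_\nu/8$, because $P_C$ is nonexpansive. Thus $p_\nu=\operatorname{prox}(y)$, and trial $\nu$ returns. It follows that a trial $\nu\ge1$ is run only if
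$$\|y-\operatorname{prox}(y)\|>2^{\nu-4}dK^{-3/2}.\tag{11}$$

We now analyze the outer iteration. Let $F=(h_\lambda-h(p))/\lambda$. This function is convex, has a $1$-Lipschitz gradient, and satisfies $F(p)=0$. The growth condition and $\lambda\ge\sigma$ give
$$\lambda F(y)\ge\min_z\Big\{\frac\sigma2\|z-p\|^2+\frac\lambda2\|z-y\|^2\Big\}\ge\frac\sigma4\|y-p\|^2.\tag{12}$$

Put $g_m=\nabla F(y_m)=y_m-\operatorname{prox}(y_m)$ and $\hat g_m=y_m-u_m$. By (10), $\|\hat g_m-g_m\|\le\xi$. Let $a_m=m/8$ and $A_m=m(m+1)/16$. Then
$$A_m=A_{m-1}+a_m,\qquad a_m^2\le A_m/4,\qquad A_my_m=A_{m-1}u_{m-1}+a_mv_{m-1}.$$
Smoothness, convexity and nonexpansiveness of $P_C$ give, in this order,
$$
\begin{aligned}
F(u_m)&\le F(y_m)-\tfrac12\|g_m\|^2+\tfrac12\xi^2,\\
A_mF(y_m)&\le A_{m-1}F(u_{m-1})+a_mg_m^T(v_{m-1}-p),\\
\tfrac12\|v_m-p\|^2&\le\tfrac12\|v_{m-1}-p\|^2-a_m\hat g_m^T(v_{m-1}-p)+a_m^2(\|g_m\|^2+\xi^2).
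\end{aligned}
$$
Let $V_m=A_mF(u_m)+\frac12\|v_m-p\|^2$. Since $\|v_{m-1}-p\|\le d$, these inequalities imply
$$V_m+\tfrac14A_m\|g_m\|^2\le V_{m-1}+a_m\xi d+A_m\xi^2 .$$
Sum over $m$, using $V_0\le d^2/2$ and $A_K\le K^2/8$, to obtain
$$A_KF(u_K)+\frac1{64}\sum_{m=1}^Km^2\|g_m\|^2\le d^2.\tag{13}$$
By (12) and $A_K\ge K^2/16$,
$$\|z-p\|^2\le\|u_K-p\|^2\le\frac{64\lambda d^2}{\sigma K^2}=\frac{d^2}{16}.$$

Finally, suppose trial $\nu\ge1$ is run for $n_\nu$ indices $m$. The squares of these indices sum to at least $n_\nu^3/3$. By (11) and (13),
$$\tfrac13n_\nu^3\,4^{\nu-4}K^{-3}\le64,$$
so $n_\nu\le37K2^{-2\nu/3}$. For $\nu=0$ this bound is trivial. ∎

### C. Proof of Lemma 3

Let $S(r)$ be the supremum, over admissible tasks of ratio at most $r$, of the number of queries made before the ratio is at most $1/16$. Thus $S(r)=0$ for $r\le1/16$.

A call of Halve with ratio at most $1/16$ makes one query, so trial $\nu$ makes at most $2J+S(r_\nu)$ queries. By Lemma 2, the cost for a task of ratio $r>1/16$ is at most
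$$S(r/2)+1+37K\sum_{\nu\ge0}2^{-2\nu/3}\big(2J+S(r_\nu)\big).\tag{14}$$
Since $r_\nu\le r/4$, induction over dyadic intervals shows that $S$ is finite everywhere.

Let $\ell_j$ be the $j$-fold iterate of $\ell$. For an absolute constant $H\ge2$ chosen below, define the nondecreasing function
$$\omega(r)=\min_{j\ge1}H^j\ell_j(r)\ge1 .$$
For $a\ge1$ we have $\ell(ax)\le a\ell(x)$. Applying this repeatedly shows that
$$\ell(y)\le a\,\ell(x)\quad\Longrightarrow\quad\omega(y)\le a\,\omega(x).\tag{15}$$

Choose $\bar r\ge1$, depending only on $H$, such that every $r\ge\bar r$ satisfies
$$\frac{r^{2/7}}{\ell(r)}\le K\le\frac{2r^{2/7}}{\ell(r)},\qquad J\le3\ell(r),\qquad H\ell_2(r)\le\ell_1(r).$$
By the last inequality, the minimum defining $\omega(r)$ is attained at some $j\ge2$. Hence
$$\omega(\ell(r))=\omega(r)/H\qquad\text{for } r\ge\bar r.\tag{16}$$

We claim that $S(r)\le b\,r^{2/7}\omega(r)$ for an absolute constant $b$. For $r\le\bar r$ this holds as soon as $b\ge16^{2/7}S(\bar r)$. Take a task of ratio $r>\bar r$, and assume the claim up to $r/2$. By (9), $r_\nu\le2^{10+\nu}\ell(r)^{7/2}$. Therefore
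$$r_\nu^{2/7}\le8\cdot2^{2\nu/7}\ell(r),\qquad\ell(r_\nu)\le(8+\nu)\,\ell(\ell(r)).$$
By (15) and (16), $\omega(r_\nu)\le(8+\nu)\omega(r)/H$. So (14) is at most
$$2^{-2/7}b\,r^{2/7}\omega(r)+c_1r^{2/7}+\frac{c_2}Hb\,r^{2/7}\omega(r),$$
where
$$c_1=1+444\sum_{\nu\ge0}2^{-2\nu/3},\qquad c_2=592\sum_{\nu\ge0}(8+\nu)2^{-8\nu/21}.$$
Fix $H=12c_2$, then $\bar r$, and then $b=\max\{12c_1,16^{2/7}S(\bar r)\}$. Since $2^{-2/7}+\frac16<1$, the cost is at most $b\,r^{2/7}\omega(r)$. This bound is nondecreasing in $r$, so the claim follows by induction over dyadic intervals.

Finally, $\ell(x)\le\log_2x$ for $x\ge10$, and $\ell(x)\le10$ for $x\le10$. Taking $j=1+\log^*r$ gives $\omega(r)\le10H^{1+\log^*r}$. ∎

### D. Proof of Theorem 1

After step 1 of Algorithm 1, $M_{t_0}\le D$ on $X$. So the task $(0,X,D,\mu)$ is admissible, with minimizer $x^*$ and ratio $\kappa$. Since $LD\ge\mu$,
$$t_0\le1+\log_2\max\{1,\ \Theta/\mu,\ \sqrt{G/(\mu D)}\}.$$

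By Lemma 2, the current estimate and $x^*$ always lie in the current top-level set. After at most $t_0+1+S(\kappa)$ queries, every further query halves the diameter bound of this set. Hence (3) holds for any $k_0\ge2\tau(t_0+2+S(\kappa))$. Lemma 3 now gives (4).

For the last assertion, let $e_t=\|z_t-x^*\|$ and $\zeta=\rho^{2\tau}$. The preceding argument gives $\sum_te_t<\infty$. In (6) we now have $|\gamma_j^s|=O(\zeta^{t-s})$ and $|\varepsilon_j^0|=O(\zeta^t)$. For all large $t$, the point $z_{t+1}$ comes from step 1 of Halve on the top-level task. By (8) and (6), there is a constant $b'$ such that
$$e_{t+1}\le b'\zeta^tU_t,\qquad U_t:=1+\sum_{s=0}^t\zeta^{-s}e_s^2 .$$
Consequently $U_{t+1}\le U_t(1+b'e_{t+1}/\zeta)$, so $U_t$ is bounded. Thus $e_t=O(\zeta^t)$, which means $\|x_i^k-x^*\|=O(\rho^k)$. ∎

### E. Proof of Theorem 2

Run TRAN until the top-level task $(0,C,d,\mu)$ has ratio at most $1/16$, and let $B$ be the Hessian of the latest polynomial. By Lemma 1, $\|B-\nabla^2f(x)\|\le\mu/8$ on $C$. Taking $x=x^*$ gives $B\succeq\frac78\mu I$. Therefore
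$$\tfrac67B\preceq\nabla^2f(x)\preceq\tfrac87B\qquad\forall x\in C.\tag{17}$$

Reset the query counter and the polynomials $R_i$ to zero, keeping the weights $\varphi_i$. From now on, use the linear polynomials $T_i^t(x)=\nabla f_i(z_t)^Tx$ in the queries, with $T_i^{-1}=0$. A message then contains at most $2n+1$ numbers. Let $g_t=\nabla Q_t$, start from the current estimate $z_0\in C$, and take as successive estimates
$$z_{t+1}=\arg\min_{z\in C}\ g_t^Tz+\tfrac12\|z-z_t\|_B^2 .$$

Write $\nabla f_j(z_s)-\nabla f_j(x^*)=H_j^s(z_s-x^*)$, where $H_j^s\succeq0$ is the mean of $\nabla^2f_j$ along the segment. Identity (5) still holds, and gives
$$g_t-\nabla f(z_t)=\sum_{s=0}^t\Big(\frac1N\sum_j\gamma_j^sH_j^s\Big)(z_s-x^*)+\frac1N\sum_j\varepsilon_j^0\nabla f_j(x^*).$$
Since $H_j^s\succeq0$, (17) shows that the matrix in parentheses lies between $-\frac87\beta_{t-s}B$ and $\frac87\beta_{t-s}B$.

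The points $z_{t+1}$ and $x^*$ are the $B$-norm projections onto $C$ of $z_t-B^{-1}g_t$ and $x^*-B^{-1}\nabla f(x^*)$, respectively. With $e_t=\|z_t-x^*\|_B$, nonexpansiveness and (17) give
$$e_{t+1}\le\frac17e_t+\frac87\sum_{s=0}^t\beta_{t-s}e_s+16^{-2t-1}G\sqrt{\frac8{7\mu}} .$$

Let $\bar e=\max\{D\sqrt{2\Theta},\,G/\sqrt\mu\}$. By (17), $e_0\le\bar e$. If $e_s\le2^{-s}\bar e$ for all $s\le t$, then (7) gives
$$e_{t+1}\le\big(\tfrac17+\tfrac8{35}+\tfrac1{14}\big)2^{-t}\bar e\le2^{-t-1}\bar e .$$
Hence
$$\|z_t-x^*\|\le2^{1-t}D\max\{\sqrt{\Theta/\mu},\ G/(\mu D)\}.$$
The prefactor is absorbed by the logarithmic term in (4). ∎

### F. Proof of Theorem 3

We use a cubic chain of the type introduced in [16], divided between two nodes as in [8], [2]. Let $\mu=n^{-3}$. In this proof $x_j$ denotes the $j$th coordinate of $x$, and $x_0=1$ is a constant. Define
$$h_{\rm odd}(x)=\frac13\sum_{j\text{ odd}}|x_j-x_{j-1}|^3,\qquad h_{\rm even}(x)=\frac13\sum_{j\text{ even}}|x_j-x_{j-1}|^3,$$
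where $1\le j\le n$.

Choose two nodes, at distance $\Delta$ in the case of a fixed graph. Give every node the function $\frac\mu2\|x\|^2$. Add $Nh_{\rm odd}$ at the first chosen node and $Nh_{\rm even}$ at the second. Each of the two sums has a block-diagonal Hessian that is $4\sqrt2$-Lipschitz, so we may take $L=12$.

Evaluating $f$ at $x_j=1-j/n$ gives $f(x^*)\le\frac56n^{-2}$, and hence $\|x^*\|^2\le2n$. Assumption 1 thus holds with $X=\mathcal B(0,\sqrt{2n})$, $D=2\sqrt{2n}$ and $\kappa=24\sqrt2\,n^{7/2}$.

For $j\le n/5$, Hölder's inequality gives
$$|x_j^*-1|^3\le j^2\sum_{l\le j}|x_l^*-x_{l-1}^*|^3\le3j^2f(x^*)\le\tfrac1{10},$$
so $x_j^*\ge1/2$. Every point supported on the first $n/10$ coordinates is therefore at distance at least $\sqrt{n/40}\ge D/18$ from $x^*$.

Now consider a node that knows only coordinates below $j$. At its evaluation points, all chain terms with index above $j$ have zero gradient and zero Hessian. So it can discover a coordinate $\ge j$ by itself only if it owns term $j$ and, when $j\ge2$, knows coordinate $j-1$.

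Consecutive terms have different owners. Each new coordinate therefore requires information to pass from one chosen node to the other. By induction, no node knows coordinate $j$ before $(j-1)\Delta$ rounds have elapsed. For $k<\Delta n/10$, all outputs are thus supported on the first $n/10$ coordinates. Since $\kappa^{2/7}/28<n/10$, the theorem follows. ∎
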